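# A SHORT REGRET PROOF FOR CAPACITY-CONSTRAINED α-FAIR MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the cover-elimination-UCB algorithm for multi-agent bandits with arm capacities and a weighted α-fair objective. Its existing analysis combines three concentration events with a proof that elimination removes every base-arm of small mean. We prove the same regret bound, for the same algorithm and every $\alpha>1$, from two elementary lemmas. One describes the confidence bounds in square-root coordinates, where a single event covers all means. The other compares the value of a matching with its smallest entry. Together they show that the optimistic rule avoids near-zero base-arms by itself. The constants are explicit, and the bound remains valid if the elimination step is deleted.

## 1 INTRODUCTION

In a capacity-constrained multi-agent bandit, a learner repeatedly assigns $M$ agents to $N$ arms, each of which can serve a limited number of agents. Anonymous (2027), hereafter the *source paper*, evaluates assignments by a weighted α-fair utility with $\alpha>1$. Its main theorem (Theorem 1 there) bounds the expected regret of a centralized two-phase algorithm over $T$ rounds by
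$$\widetilde O\Big(\Delta\, G_{\max}/\mu^*_{\min}+(\mu^*_{\min})^{\frac12-\alpha}\sqrt{NT}\Big).$$
Here $\Delta$ is the length of an exploration cycle, $G_{\max}$ is the largest one-round loss, and $\mu^*_{\min}$ is the smallest mean in an optimal matching. This note gives a simpler proof of that theorem. The source paper's lower bound and decentralized algorithm are separate results and are not treated here.

**Core Challenge: an unbounded derivative.** The utility has derivative $x^{-\alpha}$, so an upper confidence bound (UCB) argument needs a floor on the means involved. The source paper proves a floor for every base-arm that *survives elimination*. This takes a concentration event for small means, a random threshold for each agent, and a contradiction argument bounding the scale at which exploration stops. The whole proof, the only one we know of, uses nine lemmas and three propositions. Regret, however, depends only on the base-arms that are *played*, and for these a floor follows directly from optimism.

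**Contributions.**

- **One concentration event.** We control the square root of each empirical mean. The resulting error does not depend on the mean, so small and large means are handled together.
- **No analysis of what is eliminated.** We apply the function in the algorithm's stopping rule to the usual optimism inequality. This gives the floor without per-agent thresholds and without a lower bound on the stopping scale.

**Related Works.** Barman et al. (2023) use a confidence radius proportional to the square root of the empirical mean to bound Nash regret. They also show that, after uniform exploration, their index never selects arms of very small mean. Our Step 3 carries this idea over to matchings. Their analysis, like the source paper's, uses separate events for small and large means. Sarkar et al. (2025; 2026) end exploration by a test on lower confidence bounds and then run UCB with additive radii. These three works select one arm per round and measure fairness across rounds.

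The square-root tail bound goes back to Okamoto (1959) for binomial variables, and we prove the version we need. Yang et al. (2024) use related Hellinger confidence sets in bandits. From the source paper we keep the plan for bounding the length of exploration, the argument that optimal base-arms survive, and the standard UCB summation. Special cases of our Lemma 2 occur within the proofs of its Propositions 1 and 2. The additional use here is for the played matching and its UCB values.

## 2 PROBLEM FORMULATION

A *base-arm* is a pair $e=(m,n)$ of an agent and an arm. Successive plays of $e$ reveal i.i.d. rewards in $[0,1]$ with unknown mean $\mu_e\in(0,1]$. The horizon is $T\ge2$, and we write $L\triangleq\log(MNT^2)$.

**Matchings.** Arm $n$ has a positive integer capacity $C_n$, with $\sum_nC_n\ge M$. A *matching* $p$ is a set of base-arms that contains each agent exactly once and each arm $n$ at most $C_n$ times. In round $t$ the learner plays a matching $p^t$ and observes the reward of each of its base-arms.

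**Utility.** Fix $\alpha>1$ and weights $w_m>0$ with sum $1$ and minimum $w_{\min}$. Let $U(x)\triangleq x^{1-\alpha}/(1-\alpha)$ for $x>0$, and $U(0)\triangleq-\infty$. For $v\in[0,1]^{M\times N}$, set
$$F(p,v)\triangleq\sum_{(m,n)\in p}w_mU(v_{mn}).$$
This is nondecreasing in each entry of $v$.

**Regret.** Fix any maximizer $p^*$ of $F(\cdot,\mu)$, and put $F^*\triangleq F(p^*,\mu)$. Define
$$\mu^*_{\min}\triangleq\min_{e\in p^*}\mu_e,\qquad G_{\max}\triangleq\max_p\big(F^*-F(p,\mu)\big),\qquad R(T)\triangleq\sum_{t=1}^T\big(F^*-F(p^t,\mu)\big).$$

## 3 THE COVER-ELIMINATION-UCB ALGORITHM AND ITS REGRET

We first recall Algorithm 1 of the source paper. At any moment, let $N_e$ be the number of rewards observed from $e$ and $\bar\mu_e$ their average. For $N_e\ge1$, set $\rho_e\triangleq\sqrt{L/N_e}$ and
$$\mathrm{LCB}_e\triangleq\max\{\bar\mu_e-3\rho_e\sqrt{\bar\mu_e},\,0\},\qquad \mathrm{UCB}_e\triangleq\min\{\bar\mu_e+3\rho_e\sqrt{\bar\mu_e},\,1\}.$$
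We omit time indices on these quantities. The run ends after $T$ rounds, in whichever phase it then is.

### 3.1 Phase I: Cover Exploration

**Cover Schedule.** Phase I repeats a cycle of $\Delta\triangleq\max\{N,\max_n\lceil M/C_n\rceil\}$ matchings that together contain every base-arm. To build the cycle, spread the $M$ base-arms at arm $n$ evenly over $C_n$ copies of that arm. By Kőnig's edge-colouring theorem, a bipartite graph of maximum degree at most $\Delta$ splits into $\Delta$ sets of vertex-disjoint edges. Each set extends to a matching because $\sum_nC_n\ge M$.

**Stopping Rule.** Define the increasing function $\psi:[-\infty,U(1)]\to[0,1]$ by
$$\psi(z)\triangleq U^{-1}\Big(\frac{z-(1-w_{\min})U(1)}{w_{\min}}\Big),\qquad\psi(-\infty)=0.$$
After each cycle, the algorithm computes $\mathrm{LB}\triangleq\max_pF(p,\mathrm{LCB})$. It ends Phase I if
$$75\rho_e^2\le\psi(\mathrm{LB})\quad\text{for every base-arm }e.\tag{1}$$
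This is the source paper's test, "$\theta>0$ and $\min_eN_e\ge5L/\theta$" with $\theta=\psi(\mathrm{LB})/15$, rearranged.

### 3.2 Elimination and UCB

When Phase I ends, the algorithm retains the base-arms $(m,n)$ for which
$$w_mU(\mathrm{UCB}_{mn})+\sum_{i\ne m}w_iU\big(\max_k\mathrm{UCB}_{ik}\big)\ge\mathrm{LB}.$$
The left side is at least $F(p,\mathrm{UCB})$ for any matching $p$ containing $(m,n)$. So, at that moment,
$$F(p,\mathrm{UCB})\ge\mathrm{LB}\quad\Longrightarrow\quad\text{all of }p\text{ is retained}.\tag{2}$$
In particular, a matching that attains $\mathrm{LB}$ is always retained. Each round of Phase II plays a maximizer of $F(\cdot,\mathrm{UCB})$ among the matchings of retained base-arms.

### 3.3 Regret Upper Bound

**Theorem 1.** *Let $\kappa\triangleq w_{\min}^{1/(\alpha-1)}$ and $u\triangleq\kappa\mu^*_{\min}/4$. For every $\alpha>1$ and all weights $w$, the algorithm satisfies*
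$$\mathbb E[R(T)]\le\big(\Delta\lceil75L/u\rceil+2\big)G_{\max}+16\,u^{\frac12-\alpha}\sqrt{NTL}.$$
*Hence $\mathbb E[R(T)]=\widetilde O\big(\Delta G_{\max}/\mu^*_{\min}+(\mu^*_{\min})^{\frac12-\alpha}\sqrt{NT}\big)$. As in the source paper, $\widetilde O$ suppresses logarithms of $M,N,T$ and factors depending only on $\alpha$ and $w$.*

The proof has five steps. The two lemmas of Step 1 are proved in Appendix A.

**Step 1: Two elementary lemmas.**

**Lemma 1** (Confidence bounds). *There is an event $\mathcal E$ of probability at least $1-2/T$ on which, for every $e$ and at all times with $N_e\ge1$:*

- *(a) $\sqrt{\mu_e}-4\rho_e\le\sqrt{\mathrm{LCB}_e}\le\sqrt{\mu_e}$;*
- *(b) $\sqrt{\mathrm{UCB}_e}\le\sqrt{\mu_e}+4\rho_e$;*
- *(c) $\mathrm{UCB}_e\ge\mu_e$ whenever $\sqrt{\mu_e}\ge2\rho_e$.*

**Lemma 2** (Smallest entry of a matching). *For every matching $p$ and every $v\in[0,1]^{M\times N}$,*
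$$\kappa\min_{e\in p}v_e\le\psi\big(F(p,v)\big)\le\min_{e\in p}v_e.$$

Steps 2–4 take place on $\mathcal E$.

**Step 2: Phase I lasts at most $K\triangleq\lceil75L/u\rceil$ cycles.** Suppose cycle $K$ is completed. Then every $e$ has $75\rho_e^2\le u$, and in particular $\rho_e\le\sqrt{\mu^*_{\min}}/8$. By (a), $\mathrm{LCB}_e\ge\mu^*_{\min}/4$ for all $e\in p^*$. Lemma 2 gives
$$\psi(\mathrm{LB})\ge\psi\big(F(p^*,\mathrm{LCB})\big)\ge\kappa\mu^*_{\min}/4=u,$$
so (1) holds. Phase I therefore costs at most $\Delta KG_{\max}$.

**Step 3: Phase II plays only base-arms of mean at least $u$.** Suppose Phase II is reached, and put $\sigma\triangleq\psi(F^*)$. By Lemma 2, $4u\le\sigma\le\mu^*_{\min}$. By (a), $\mathrm{LB}\le F^*$, so (1) gives $75\rho_e^2\le\sigma$ when Phase I ends. Counts never decrease, so from that moment on
$$\rho_e\le\sqrt\sigma/8\quad\text{for every }e.\tag{3}$$
Thus (c) applies to all $e\in p^*$, and $F(p^*,\mathrm{UCB})\ge F^*$ from that moment on. By (2), $p^*$ is retained. Every round of Phase II therefore satisfies
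$$F(p^t,\mathrm{UCB})\ge F(p^*,\mathrm{UCB})\ge F^*.\tag{4}$$
Now apply $\psi$ to (4). By Lemma 2, each $e\in p^t$ has $\mathrm{UCB}_e\ge\sigma$. Then (b) and (3) yield
$$\sqrt{\mu_e}\ge\sqrt\sigma-4\rho_e\ge\sqrt\sigma/2\ge\sqrt u.\tag{5}$$

**Step 4: Phase II regret.** The function $g(z)\triangleq U(z^2)$ has the positive, decreasing derivative $2z^{1-2\alpha}$ on $(0,\infty)$. Using (4), (b) and (5) in turn,
$$F^*-F(p^t,\mu)\le\sum_{e=(m,n)\in p^t}w_m\Big(g(\sqrt{\mu_e}+4\rho_e)-g(\sqrt{\mu_e})\Big)\le8u^{\frac12-\alpha}\sum_{e=(m,n)\in p^t}w_m\rho_e.$$
Every base-arm was sampled in Phase I, so $N_e\ge j$ just before its $j$-th play in Phase II. Let $T_{mn}$ be the number of plays of $(m,n)$ in Phase II. By Cauchy–Schwarz, the values $\rho_e$ charged to agent $m$ sum to at most
$$\sum_{n=1}^N\sum_{j=1}^{T_{mn}}\sqrt{L/j}\le2\sum_{n=1}^N\sqrt{LT_{mn}}\le2\sqrt{NTL}.$$
Since $\sum_mw_m=1$, Phase II costs at most $16u^{\frac12-\alpha}\sqrt{NTL}$.

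**Step 5: Combining the phases.** We always have $R(T)\le TG_{\max}$, so the complement of $\mathcal E$ contributes at most $2G_{\max}$ to $\mathbb E[R(T)]$. Adding the costs from Steps 2 and 4 proves Theorem 1. □

**Remark 1.** *The proof uses only one property of the retained set: on $\mathcal E$, it contains $p^*$. Theorem 1 therefore holds with the same constants if elimination is skipped and Phase II optimizes over all matchings.*

## 4 CONCLUSION

We have proved the centralized regret bound for capacity-constrained α-fair bandits from one concentration event and one comparison inequality. The stopping rule makes all errors small relative to $\sqrt{\psi(F^*)}$, and optimism keeps every played index at least $\psi(F^*)$. These two facts keep Phase II away from the singularity of the utility, with or without elimination.

## A OMITTED PROOFS

### A.1 Proof of Lemma 1

**Concentration.** Draw each base-arm's i.i.d. reward sequence in advance, and reveal its next term at each play. Fix $e$ and a deterministic count $s\in\{1,\dots,T\}$. Let $x$ be the square root of the average of the first $s$ rewards, and put $y=\sqrt{\mu_e}$ and $\rho=\sqrt{L/s}$.

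For $b>0$, take $\lambda=\log(b/y)$, so that $\lambda\ge1-y/b$. By convexity of the exponential, a reward $X\in[0,1]$ satisfies
$$\mathbb E\exp(\lambda X)\le1+y^2(b/y-1)\le\exp\big(y(b-y)\big).$$
Independence and Markov's inequality give
$$\mathbb P(\lambda x^2\ge\lambda b^2)\le\exp\big(sy(b-y)-s\lambda b^2\big)\le\exp\big(-s(b-y)^2\big).$$
Taking $b=y+\rho$, for which $\lambda>0$, gives $\mathbb P(x>y+\rho)\le\exp(-L)$. If $y>\rho$, taking $b=y-\rho$, for which $\lambda<0$, gives $\mathbb P(x<y-\rho)\le\exp(-L)$. If $y\le\rho$, the latter event is empty.

Let $\mathcal E$ be the event that $|x-y|\le\rho$ for all $MNT$ pairs $(e,s)$. It fails with probability at most $2MNT\exp(-L)=2/T$.

**Confidence bounds.** On $\mathcal E$ we may take $s=N_e$. Then $\mathrm{LCB}_e=\max\{x^2-3\rho x,0\}$ and $\mathrm{UCB}_e=\min\{x^2+3\rho x,1\}$.

(a) If $x\le3\rho$, then $\mathrm{LCB}_e=0$ and $y\le4\rho$, as required. Otherwise, $y-4\rho\le x-3\rho\le\sqrt{x^2-3\rho x}\le x-\rho\le y$.

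(b) We have $\sqrt{\mathrm{UCB}_e}\le x+3\rho\le y+4\rho$.

(c) If $y\ge2\rho$, then $x\ge\rho$, so $x^2+3\rho x\ge(x+\rho)^2\ge\mu_e$. Also $1\ge\mu_e$. □

### A.2 Proof of Lemma 2

Let $a=\min_{e\in p}v_e$. If $a=0$, all three quantities vanish. Otherwise, the definitions of $U$ and $\psi$ give
$$\psi\big(F(p,v)\big)^{1-\alpha}=1+\sum_{(m,n)\in p}\frac{w_m}{w_{\min}}\big(v_{mn}^{1-\alpha}-1\big).$$
All summands are nonnegative. Keeping only one with $v_{mn}=a$ shows that the right side is at least $a^{1-\alpha}$. Replacing every $v_{mn}$ by $a$ shows that it is at most $1+(a^{1-\alpha}-1)/w_{\min}\le a^{1-\alpha}/w_{\min}$. Raising these bounds to the negative power $1/(1-\alpha)$ gives $\kappa a\le\psi(F(p,v))\le a$. □
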